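\documentclass[oneside,english,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\spanc}{\overline{\operatorname{span}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[A short proof of the Abadie condition under RCRCQ+]
{A short proof of the Abadie condition for infinite programming problems
under RCRCQ+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bednarczuk, Le\'sniewski and Rutkowski showed that their Relaxed Constant Rank
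Constraint Qualification Plus (RCRCQ+), together with a condition on the
inequalities that are inactive in a given direction, implies the Abadie
condition for countable systems of smooth constraints on a Banach space. We
give a short proof of this theorem. It needs no splitting of the space, no rank
theorem, no functional dependence and no Ljusternik theorem, and it uses only
two of the six conditions in RCRCQ+. The tools are Ekeland's variational
principle and the open mapping theorem.
\end{abstract}

\maketitle

\section{Introduction}

Let $E$ be a real Banach space and let $I_0,I_1$ be disjoint, possibly
infinite, subsets of $\mathbb N$. This paper concerns the feasible set of the
\textit{infinite programming} problem
\begin{equation}\tag{$P$}\label{problem}
\begin{gathered}
\operatorname{Minimize}_{x\in\cF} f_0(x),\\
\cF:=\{x\in E\mid g_i(x)=0,\ i\in I_0,\quad g_i(x)\le 0,\ i\in I_1\}.
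\end{gathered}
\end{equation}
As in \cite{BLR}, the function $f_0:E\to\mathbb R$ is of class $C^1$, and the
$g_i$ are the coefficients of a $C^1$ mapping
\[
G:E\to F,\qquad G(x)=\sum_{i\in I_0\cup I_1}g_i(x)b_i,
\]
where $F$ is a Hilbert space with a Schauder basis $(b_i)_{i\in\mathbb N}$ and
coefficient functionals $b_i^*$. Thus $\cF=G^{-1}(K)$ for the cone
\[
K:=\{y\in F\mid b_i^*(y)\le 0,\ i\in I_1,\quad b_i^*(y)=0,\ i\notin I_1\}.
\]
The Abadie condition at $x_0\in\cF$ is the equality
\[
\cT_\cF(x_0)=\Gamma_\cF(x_0)
\]
of the tangent and the linearized cone (Definition \ref{def:cones}).

Our aim is a simple proof of the main theorem of Bednarczuk, Le\'sniewski and
Rutkowski \cite[Theorem 7.4]{BLR}, which derives this equality from RCRCQ+ and
a condition (H1). It is restated in full as Theorem \ref{thm:main}. The proof in
\cite{BLR} first constructs a complement to the kernel of the derivative and
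shows that nearby derivatives are isomorphisms on this complement. It then uses
the Rank Theorem and the Local Representation Theorem to express some
constraints as functions of the others, and solves the remaining system by the
Ljusternik Theorem.

We replace these steps by one inequality. Let $H$ collect the constraints which
have to stay equal to zero. It is a fact about linear operators that RCRCQ+
gives a constant $\kappa>0$ with
\begin{equation}\label{eq:closed}
\dist(u,\ker DH(x))\le\kappa\|DH(x)u\|
\quad\text{for all $u\in E$ and all $x$ near $x_0$.}
\end{equation}
Two applications of Ekeland's principle turn \eqref{eq:closed} into an error
bound for the whole system $H(x)=0$, redundant equations included. The theorem
follows at once.

For finitely many constraints, constant rank qualifications go back to Janin
\cite{Janin}. Minchenko and Stakhovski \cite{MS} introduced the relaxed version
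and obtained the Abadie condition and an error bound in $\mathbb R^n$. The
Abadie condition was extended to Banach spaces in \cite{BLRfinite}. Ribeiro and
Sachine \cite{RS} gave an elementary proof for $C^2$ data in $\mathbb R^n$, by a
change of variables built from the inverse function theorem. For infinitely many
equations, the results of \cite{Blot} and \cite{BLRmf}, like those of
\cite{BLR}, rest on the Rank Theorem and hence on complemented kernels.

Two ideas used below come from earlier work. Inequality \eqref{eq:closed} says
that the reduced minimum modulus of $DH(x)$ stays away from zero. B\"orgens,
Kanzow, Mehlitz and Wachsmuth \cite[Proposition 6.1]{BKMW} proposed such a bound
as a constant rank condition free of complements, and deduced asymptotic KKT
regularity from it. They also combine a penalty term with Ekeland's principle
\cite[Proposition 3.3]{BKMW}, under reflexivity and weak continuity assumptions
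which are not available here. The use of Ekeland's principle to estimate the
distance to a level set, as in Step~1 of the proof of Proposition
\ref{prop:error}, is due to Ioffe \cite{Ioffe}.

The paper is arranged as follows. Section \ref{sec:prelim} fixes the notation
and states the two classical theorems on which the proof rests. In Section
\ref{sec:error} we derive the error bound from \eqref{eq:closed}, and in Section
\ref{sec:rcrcq} we derive \eqref{eq:closed} from RCRCQ+. Section \ref{sec:main}
contains the main theorem. Section \ref{sec:lagrange} records a consequence for
Lagrange multipliers.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:cones}
The \emph{tangent cone} $\cT_Q(x)$ to a subset $Q$ of a Banach space at
$x\in Q$ consists of all limits of sequences $(x_k-x)/t_k$ with $x_k\in Q$ and
$t_k\downarrow0$. The \emph{linearized cone} to $\cF$ at $x_0\in\cF$ is
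\[
\Gamma_\cF(x_0):=\{d\in E\mid DG(x_0)d\in\cT_K(G(x_0))\}.
\]
\end{definition}

For $x_0\in\cF$ and $d\in E$ we write
\begin{gather*}
I(x_0):=\{i\in I_1\mid g_i(x_0)=0\},\qquad
I(x_0,d):=\{i\in I(x_0)\mid Dg_i(x_0)d=0\},\\
J(d):=I_0\cup I(x_0,d).
\end{gather*}

\subsection{Besselian and Hilbertian bases}

A basis $(c_i)$ of a Banach space is \emph{Besselian} if convergence of
$\sum\alpha_ic_i$ implies $\sum\alpha_i^2<\infty$, and \emph{Hilbertian} if the
converse implication holds. From now on $(b_i)$ has both properties, as in
\cite[Theorem 7.4]{BLR}. Then $y\mapsto(b_i^*(y))_{i\in\mathbb N}$ is a linear
bijection of $F$ onto $\ell_2$. Its graph is closed because each $b_i^*$ is
continuous, so it is an isomorphism. This has two consequences for every
$J\subset I_0\cup I_1$.
\begin{itemize}
\item The mapping $g_J:=(g_i)_{i\in J}:E\to\ell_2(J)$ is of class $C^1$, and
$Dg_J(x)u=(Dg_i(x)u)_{i\in J}$.
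\item The space $Y(J)$ of \cite{BLR} is $\ell_2(J)$ with an equivalent norm.
It consists of the families $(\alpha_i)_{i\in J}$ for which
$\sum_{i\in J}\alpha_ib_i$ converges, normed by the supremum of the norms of
the partial sums.
\end{itemize}
Index sets may be infinite, finite or empty, with $\ell_2(\emptyset)=\{0\}$.

\subsection{Two classical theorems}

\begin{theorem}[Ekeland's principle, {\cite[Theorem 1.1]{Ekeland}}]
\label{thm:ekeland}
Let $\varphi:E\to[0,\infty)$ be continuous and let $a\in E$ be a starting point.
There is $p\in E$ such that $\varphi(p)\le\varphi(a)$,
$\|p-a\|\le\varphi(a)$ and
\[
\varphi(p)\le\varphi(x)+\|x-p\|\quad\text{for all }x\in E.
\]
\end{theorem}

\begin{theorem}[Open mapping theorem, dual form, {\cite[Theorem 4.13]{Rudin}}]
\label{thm:open}
Let $A:E\to Y$ be a bounded linear operator between Banach spaces.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $A$ is onto, then there is $\delta>0$ with
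$\|A^*\lambda\|\ge\delta\|\lambda\|$ for all $\lambda\in Y^*$.
\item If $\delta>0$ and $\|A^*\lambda\|\ge\delta\|\lambda\|$ for all
$\lambda\in Y^*$, then the image under $A$ of the open unit ball contains the
open ball of radius $\delta$ about $0$. In particular,
$\dist(u,\ker A)\le\delta^{-1}\|Au\|$ for all $u\in E$.
\end{enumerate}
\end{theorem}

\section{Uniformly closed range and an error bound}\label{sec:error}

This section contains the whole nonlinear part of the proof. To find a zero of
$H$ near a point $a$, we take a point $p$ near $a$ at which $\|H\|$ cannot be
decreased quickly. We then approach $p$ from the known zero $x_0$ while a large
penalty keeps $H$ small. By \eqref{eq:closed} we get so close to $p$ that $H(p)$
must vanish.

\begin{proposition}\label{prop:error}
Let $E,Y$ be Banach spaces and let $H:E\to Y$ be of class $C^1$ with
$H(x_0)=0$. Assume that \eqref{eq:closed} holds for some $\kappa>0$. Then for
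every $a$ sufficiently close to $x_0$ there is $p\in E$ such that
\[
H(p)=0\quad\text{and}\quad\|p-a\|\le7\kappa\|H(a)\|.
\]
\end{proposition}

\begin{proof}
Choose $\rho>0$ so that, on the closed ball $B$ with centre $x_0$ and radius
$2\rho$, inequality \eqref{eq:closed} holds and
$\|DH(x)-DH(x')\|\le1/(6\kappa)$. By the mean value inequality,
\begin{equation}\label{eq:mean}
\|DH(x)(x'-x)\|\le\|H(x')-H(x)\|+\frac{\|x'-x\|}{6\kappa},\qquad x,x'\in B.
\end{equation}
Let $a$ be so close to $x_0$ that $\|a-x_0\|+7\kappa\|H(a)\|\le\rho$.

\emph{Step 1.} Theorem \ref{thm:ekeland}, applied to $7\kappa\|H(\cdot)\|$ with
starting point $a$, gives $p$ such that $\|p-a\|\le7\kappa\|H(a)\|$ and
\begin{equation}\label{eq:p}
7\kappa\|H(p)\|\le7\kappa\|H(x)\|+\|p-x\|,\qquad x\in E.
\end{equation}
In particular $\|p-x_0\|\le\rho$. It remains to show that $H(p)=0$.

\emph{Step 2.} Fix $n\ge1$ and apply Theorem \ref{thm:ekeland} to
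\[
\varphi(x):=n\|H(x)\|+2\|p-x\|
\]
with starting point $x_0$. The resulting point $z$ satisfies
$\varphi(z)\le\varphi(x_0)\le2\rho$. Hence $\|H(z)\|\le2\rho/n$ and
$\|p-z\|\le\rho$, so $z\in B$.

Put $u:=p-z$ and take any $v\in\ker DH(z)$. As $s\downarrow0$ we have
$H(z+sv)=H(z)+o(s)$, and $\|u-sv\|\le(1-s)\|u\|+s\|u-v\|$ by convexity. By the
choice of $z$,
\[
0\le\varphi(z+sv)-\varphi(z)+s\|v\|
\le s\bigl(2\|u-v\|-2\|u\|+\|v\|\bigr)+o(s).
\]
Dividing by $s$, letting $s\downarrow0$ and using $\|v\|\le\|u\|+\|u-v\|$, we
get $\|u\|\le3\|u-v\|$. We take the infimum over $v$ and use \eqref{eq:closed}
and \eqref{eq:mean}:
\[
\|u\|\le3\kappa\|DH(z)u\|\le3\kappa\|H(p)-H(z)\|+\tfrac12\|u\|.
\]
Thus $\|p-z\|\le6\kappa\|H(p)\|+6\kappa\|H(z)\|$. Now \eqref{eq:p} with $x=z$
yields
\[
\|H(p)\|\le13\|H(z)\|\le26\rho/n.
\]
Since $p$ does not depend on $n$, we conclude that $H(p)=0$.
\end{proof}

\section{Relaxed Constant Rank Constraint Qualification Plus}\label{sec:rcrcq}

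In this section we recall RCRCQ+ and show that it implies \eqref{eq:closed}.

\begin{definition}[{\cite[Definition 6.1]{BLR}}]\label{def:rcrcq}
The set $\cF$ satisfies RCRCQ+ at $x_0\in\cF$ if there is a neighbourhood $V$ of
$x_0$ such that every $J$ with $I_0\subset J\subset I_0\cup I(x_0)$ has a subset
$J_2$ with the following properties, where
$X(x):=\spanc(Dg_i(x),\ i\in J)\subset E^*$ is the norm-closed linear span.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For each $x\in V$, $(Dg_i(x))_{i\in J_2}$ is a Schauder basis
of $X(x)$.
\item\label{R2} For each $x\in V$, some isomorphism of $X(x)$ onto $X(x_0)$
takes $Dg_i(x)$ to $Dg_i(x_0)$ for all $i\in J_2$.
\item\label{R3} The range of $Dg_{J_2}(x_0)$ is closed in $Y(J_2)$.
\item\label{R4} The basis $(Dg_i(x_0))_{i\in J_2}$ of $X(x_0)$ is shrinking and
boundedly complete.
\item\label{R5} This basis is Besselian.
\item\label{R6} Its coefficient functionals $Dg_i(x_0)^*$, $i\in J_2$, belong
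to $E$.
\end{enumerate}
\end{definition}

Only \ref{R1} and \ref{R3} will be used.

\begin{lemma}\label{lem:linear}
Let $J_2\subset J\subset I_0\cup I_1$ satisfy \ref{R1} and \ref{R3}. Then
$H:=g_J:E\to\ell_2(J)$ satisfies \eqref{eq:closed} for some $\kappa>0$.
\end{lemma}

\begin{proof}
Let $A_x:=Dg_{J_2}(x):E\to\ell_2(J_2)$. The bounded operator $A_x^*$ takes the
$i$-th unit vector to $Dg_i(x)$, so
\[
A_x^*\lambda=\sum_{i\in J_2}\lambda_iDg_i(x),\qquad\lambda\in\ell_2(J_2),
\]
with convergence in norm. Expansions in a basis are unique, so $A_{x_0}^*$ is
injective by \ref{R1}. Hence the range of $A_{x_0}$ is dense, and by \ref{R3}
the operator $A_{x_0}$ is onto. By Theorem \ref{thm:open}(a) there is $\delta>0$
with $\|A_{x_0}^*\lambda\|\ge2\delta\|\lambda\|$ for all $\lambda$.

Let $x\in V$ be so close to $x_0$ that $\|A_x-A_{x_0}\|\le\delta$. Then
$\|A_x^*\lambda\|\ge\delta\|\lambda\|$ for all $\lambda$, and Theorem
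\ref{thm:open}(b) gives
\[
\dist(u,\ker A_x)\le\delta^{-1}\|A_xu\|\le\delta^{-1}\|DH(x)u\|,\qquad u\in E.
\]
Finally, $\ker A_x=\ker DH(x)$, because by \ref{R1} every $Dg_l(x)$, $l\in J$,
lies in the closed span of the functionals $Dg_i(x)$, $i\in J_2$. So
\eqref{eq:closed} holds with $\kappa=1/\delta$.
\end{proof}

\section{Main result}\label{sec:main}

The second hypothesis of the theorem is the following condition from
\cite[Section 7]{BLR}.

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} Whenever $d\in\Gamma_\cF(x_0)$ and $r:(0,1)\to E$ satisfies
$\|r(t)\|/t\to0$ as $t\downarrow0$, there is $\varepsilon_0>0$ such that
\[
g_i(x_0+td+r(t))\le0,\qquad
i\in I_1\setminus I(x_0,d),\quad t\in(0,\varepsilon_0).
\]
\end{enumerate}

\begin{theorem}[{\cite[Theorem 7.4]{BLR}}]\label{thm:main}
Let $E$ be a Banach space, let $F$ be a Hilbert space with a Besselian and
Hilbertian basis $(b_i)_{i\in\mathbb N}$, and let $\cF$ be as in
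\eqref{problem}. Suppose that RCRCQ+ and \ref{H1} hold at $x_0\in\cF$. Then
\[
\Gamma_\cF(x_0)=\cT_\cF(x_0).
\]
Moreover, every $d\in\cT_\cF(x_0)$ admits a function $r:(0,1)\to E$ with
$\|r(t)\|/t\to0$ as $t\downarrow0$ such that, for all sufficiently small $t>0$,
\begin{equation}\label{eq:curve}
\begin{aligned}
g_i(x_0+td+r(t))&=0,&&i\in J(d),\\
g_i(x_0+td+r(t))&\le0,&&i\in I_1\setminus J(d).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
If $x_k\in\cF$, $t_k\downarrow0$ and $(x_k-x_0)/t_k\to d$, then $G(x_k)\in K$
and $(G(x_k)-G(x_0))/t_k\to DG(x_0)d$. Hence
$\cT_\cF(x_0)\subset\Gamma_\cF(x_0)$.

Conversely, let $d\in\Gamma_\cF(x_0)$ and put $H:=g_{J(d)}$, so that
$H(x_0)=0$. For $i\in I_0$ the functional $b_i^*$ vanishes on $K$, hence on
$\cT_K(G(x_0))$, and therefore $Dg_i(x_0)d=0$. For $i\in I(x_0,d)$ the same
equality holds by definition. Thus $DH(x_0)d=0$ and $\|H(x_0+td)\|=o(t)$.

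By RCRCQ+ for $J=J(d)$ and Lemma \ref{lem:linear}, the mapping $H$ satisfies
\eqref{eq:closed}. For small $t>0$, Proposition \ref{prop:error} with
$a=x_0+td$ gives $r(t)\in E$ such that
\[
H(x_0+td+r(t))=0,\qquad\|r(t)\|\le7\kappa\|H(x_0+td)\|=o(t).
\]
Put $r(t):=0$ for the remaining $t\in(0,1)$. This proves the first line of
\eqref{eq:curve}, and \ref{H1} gives the second. So $x_0+td+r(t)\in\cF$ for
small $t>0$, and $d\in\cT_\cF(x_0)$.
\end{proof}

\begin{remark}
The proof uses \ref{R1} and \ref{R3} only for the sets $J=J(d)$, and the
neighbourhood $V$ may depend on $J$. Conditions \ref{R2} and
\ref{R4}--\ref{R6} can be deleted from the hypotheses.
\end{remark}

The next example shows that two properties of the kernel on which the argument
of \cite{BLR} relies can fail in situations covered by the proof above.

\begin{example}
(a) \emph{The kernel need not be complemented.} Let $G:\ell_1\to\ell_2$ be a
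bounded linear surjection, let $(b_i)$ be the unit vector basis, and take
$I_0=\mathbb N$, $x_0=0$. Since $G^*$ is an isomorphic embedding, the sequence
$Dg_i(x)=G^*b_i$ is equivalent to $(b_i)$. So \ref{R1}--\ref{R5} hold with
$J_2=\mathbb N$. Condition \ref{R6} holds in the sense that the $i$-th
coefficient functional is evaluation at a point of $E$, namely at any $u_i$ with
$Gu_i=b_i$. A closed complement of $\ker G$ would be a subspace of $\ell_1$
isomorphic to $\ell_2$, and there is no such subspace. Hence the Rank Theorem
does not apply.

(b) \emph{The kernel need not be constant.} The single equation
$g_1(x)=x_2-x_1^2=0$ on $\mathbb R^2$ satisfies RCRCQ+ at the origin, but
$\ker Dg_1(x)=\mathbb R\,(1,2x_1)$ varies with $x$. So the equality of kernels
stated in \cite[Remark 4.4]{BLR} does not hold in general.
\end{example}

\section{RCRCQ+ and Lagrange multipliers}\label{sec:lagrange}

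For equality constraints, inequality \eqref{eq:closed} also gives the multiplier
rule of \cite[Section 8]{BLR} without a splitting of $E$.

\begin{proposition}
Let $E$, $F$ and $(b_i)$ be as in Theorem \ref{thm:main} and let
$I_1=\emptyset$. If RCRCQ+ holds at a local minimizer $x_0$ of \eqref{problem},
then $Df_0(x_0)+DG(x_0)^*\lambda=0$ for some $\lambda\in F$.
\end{proposition}

\begin{proof}
Here $K=\{0\}$ and \ref{H1} is void, so $\cT_\cF(x_0)=\ker DG(x_0)$ by Theorem
\ref{thm:main}. By minimality, $Df_0(x_0)$ is nonnegative on this subspace and
hence vanishes on it. Lemma \ref{lem:linear} with $J=I_0$ gives $C>0$ such that
\[
|Df_0(x_0)u|\le\|Df_0(x_0)\|\dist(u,\ker DG(x_0))\le C\|DG(x_0)u\|,
\qquad u\in E.
\]
Thus $DG(x_0)u\mapsto-Df_0(x_0)u$ is a well-defined bounded linear functional on
a subspace of the Hilbert space $F$. It is therefore the inner product with some
$\lambda\in F$.
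\end{proof}

\end{document}
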